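\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathsf{P}}
\renewcommand{\d}{\mathsf{d}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Computational limits of doubly robust estimation\\ in longitudinal mediation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
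Doubly robust estimators of the mediational effects of longitudinal modified treatment policies sum over all mediator trajectories. It has been asked whether approximation can remove this exponential cost. We show that in general it cannot. With $n$ patients and a binary mediator at $\tau$ timepoints, root-$n$ estimation takes $\min(n\kappa,\,n+2^\tau)$ evaluations of the fitted conditional distributions, up to a factor of order $\tau^3$. Here $\log\kappa$ is a directed information from treatments and covariates to the mediator. The lower bound is unconditional, and a simulation estimator attains it. We then give the analyst the exact treatment, covariate and mediator mechanisms in explicit form. The accuracy of inverse probability weighting is then always attainable at polynomial cost if and only if one-way functions do not exist. Finally, under the learning with errors assumption, we exhibit a randomized trial with bounded weights and a single-index outcome regression in which no polynomial-time method can tell large, opposing direct and indirect effects from the absence of any effect. An exponential-time method estimates these effects with error at most $3/\sqrt n$. Total effects face no such barrier.
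\end{abstract}

\section{Introduction}\label{sec:intro}

When a treatment and a mediator both vary over time, some confounders of the mediator and the outcome are usually affected by earlier treatment. Natural direct and indirect effects are then generally unidentified \citep{avin}, and attention has turned to interventional effects, which replace a patient's mediator by a draw from a counterfactual distribution \citep{vvr,vt}. Multiply robust estimators now exist for several longitudinal mediation parameters \citep{zheng,dwr,ou}. \citet{gilbert} developed one for longitudinal modified treatment policies (LMTPs), which may depend on the treatment a patient would naturally receive \citep{lmtp}.

Such estimators turn slowly converging regressions into root-$n$ inference. The estimator of \citet{gilbert} does so by running a sequential regression across mediator trajectories, of which there can be exponentially many. Those authors restricted their study of mechanical ventilation to four days to speed up computation. They closed by asking for approximations that would reduce the cost over longer follow-up.

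There are good reasons to expect such approximations to exist. The plug-in estimator is easy to compute by simulation. The weights that remove its bias can be targeted directly by machine learning \citep{cns,liu}. There are also general numerical schemes for obtaining influence functions from a description of the parameter \citep{carone,agrawal}. For total effects, knowing the treatment mechanism makes root-$n$ estimation both possible and cheap, however complicated the outcome regression is \citep{ritov}.

We show that this expectation fails for mediation. Theorem~\ref{thm:tradeoff} gives the minimax error as a function of the sample size, the accuracy of a fitted model and the number of times that model is evaluated. Below an explicit budget, which can be exponential in the length of follow-up, no method improves on the plug-in rate. Theorem~\ref{thm:owf} lets the analyst inspect the true mechanisms, and shows that a barrier remains exactly when one-way functions exist. Theorem~\ref{thm:lwe} places the barrier inside a parametric model with strong positivity. In every lower bound, only the outcome regression is unknown and root-$n$ estimation is statistically straightforward. One consequence is that no general-purpose debiasing procedure can run in polynomial time for every parameter that is easy to simulate and has a bounded influence function. We know of no earlier separation of this kind for a standard causal parameter.

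Our formulation builds on the structure-agnostic minimax theory of \citet{bkw} and \citet{jin}, in which fitted nuisance functions are black boxes and first-order debiasing is optimal. That theory does not charge for evaluating the boxes. Exponential lower bounds for long horizons, such as that of \citet{jajoo}, concern the number of observations, which is not the obstacle here. It is well known in computer science that a distribution can be easy to sample and hard to evaluate or condition on \citep{dagum,kearns,gupta}, and \citet{golowich} used cryptography to separate reinforcement learning from regression. Hardness of evaluating a weight does not by itself rule out estimators that avoid the weight. Our lower bounds rule out all of them.

Section~\ref{sec:setup} defines the parameter. Section~\ref{sec:cost} gives the two general theorems and the estimator. Section~\ref{sec:example} presents the parametric example, and Section~\ref{sec:discussion} discusses the scope of the results. Proofs are in the supplement.

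\section{Model setup}\label{sec:setup}

\subsection{Notation}

We observe $n$ independent copies of
\[
X=(L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)\sim\P,
\]
with covariates $L_t$, treatments $A_t$, intermediate confounders $Z_t$, binary mediators $M_t$ and a binary outcome $Y$. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean. Treatments and covariates may be continuous or multivariate. We put $\bar m_t=(m_1,\ldots,m_t)$ and $\bar m=\bar m_\tau$. We write $\P f$ for $\int f\,d\P$ and $\P_n$ for the empirical distribution.

Let $X_j$ be the $j$th variable in $X$, let $H_j$ collect the variables before it, and let $p_j(\cdot\mid h)$ be its conditional distribution given $H_j=h$. An LMTP $\d$ replaces the natural treatment $a_t$ at history $h$ by $\d_t(a_t,h)$. We fix two policies $\d'$ and $\d^\star$.

\subsection{A two-patient experiment and the causal effects}

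Consider simulating two patients from the $p_j$. In each, a natural treatment is drawn and then overwritten in the history by its modified value. The \emph{donor} follows $\d^\star$ through $M_\tau$ and produces a mediator trajectory $\bar J$, with distribution $\lambda$. The \emph{recipient} follows $\d'$, has each $M_t$ set to $J_t$, and produces an outcome $Y$. Let $\Q$ be the distribution of this experiment, and let $\varphi(\bar m)$ be the recipient's mean outcome when the mediators are set to $\bar m$. Our parameter is
\begin{equation}\label{eq:theta}
\theta(\P)=\E_\Q(Y)=\sum_{\bar m}\varphi(\bar m)\lambda(\bar m).
\end{equation}
This is the identifying functional in Theorem 1 of \citet{gilbert}. Writing it as $\theta_{\d',\d^\star}$, the interventional direct and indirect effects are
\[
DE=\theta_{\d',\d^\star}-\theta_{\d^\star,\d^\star},\qquad IE=\theta_{\d',\d'}-\theta_{\d',\d^\star}.
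\]
All our examples can be generated by structural equations with independent errors and no baseline covariates. In them, \eqref{eq:theta} has its causal meaning whether or not the draw $\bar J$ is stratified on baseline variables.

\subsection{Weights and feedback}

The experiment makes $S=7\tau+1$ draws. Draw $s$ is $\xi_s\sim p_{j(s)}(\cdot\mid\tilde H_s)$, where $\tilde H_s$ is the current history of the patient being simulated. Let $w_s$ be the density of the distribution of $\tilde H_s$ under $\Q$ relative to that of $H_{j(s)}$ under $\P$.

For a history $h$, let $\g(h)$ be the product of the conditional probabilities of the mediators in $h$. Let $\K'(h)$ and $\K^\star(h)$ be the products, over the treatments in $h$, of the ratios of modified to natural treatment densities. If the mediators in $h$ are $\bar m_t$, then
\begin{equation}\label{eq:weights}
w_s(h)=\K^\star(h)\ \text{ for the donor},\qquad
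w_s(h)=\frac{\K'(h)}{\g(h)}\,\lambda(\bar m_t)\ \text{ for the recipient},
\end{equation}
where $\lambda(\bar m_t)=\Q(\bar J_t=\bar m_t)$.

The only factor in \eqref{eq:weights} that cannot be read off the $p_j$ along $h$ is $\lambda$. Let $\F_{\bar m_t}$ be the distribution of the donor's history through $M_t$ when its mediators are forced to equal $\bar m_t$. Then $\lambda(\bar m_t)=\F_{\bar m_t}\g$. We define the \emph{feedback coefficient}
\begin{equation}\label{eq:kappa}
\kappa(\P)=\sum_{\bar m:\,\lambda(\bar m)>0}\frac{\F_{\bar m}\g^2}{\lambda(\bar m)}\in[1,2^\tau].
\end{equation}
Its logarithm is an order-two R\'enyi version of the directed information \citep{massey} from the donor's treatments and covariates to its mediators. The coefficient equals one if the donor's mediator probabilities depend only on earlier mediators.

\section{The cost of doubly robust estimation}\label{sec:cost}

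\subsection{Assumptions and minimax risk}

The analyst holds a fitted distribution $\hat\P$ with conditionals $\hat p_j$. We regard it as fixed, as it would be after sample splitting. Hats denote quantities computed under $\hat\P$. A \emph{call} submits an index $j$ and any history $h$, and returns $\hat p_j(\cdot\mid h)$. An estimator may choose its calls adaptively, may randomize, and may do unlimited computation on the data and the answers.

\begin{assumption}[Bounded weights]\label{ass:bounded}
For all $s$, the densities $w_s$ and $\hat w_s$ exist and are at most $B$. Also $d\P/d\hat\P\le B$.
\end{assumption}

\begin{assumption}[Accuracy of the fit]\label{ass:fit}
We have $\KL(\P\|\hat\P)+\KL(\hat\P\|\P)\le\delta^2$. The same sum for the distributions of the variables preceding $Y$ is at most $\eta^2$.
\end{assumption}

\begin{assumption}[Feedback]\label{ass:feedback}
We have $\kappa(\hat\P)\le\kappa$.
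\end{assumption}

The case $\eta=0$ means that everything except the outcome regression is known. Define
\[
\mathcal R(T)=\inf_{\hat\theta}\ \sup\ \E|\hat\theta-\theta(\P)|.
\]
The infimum is over estimators making at most $T$ calls. The supremum is over sample spaces and policies, both known to the estimator, and over pairs $(\P,\hat\P)$ satisfying Assumptions~\ref{ass:bounded}--\ref{ass:feedback}.

\begin{theorem}[Accuracy and computation]\label{thm:tradeoff}
Let $B\ge4$, $\tau\ge2$, $\kappa\ge1$ and $T\ge n$. Suppose that $n^{-1/2}\le\delta\le1/2$ and $0\le\sqrt\tau\,\eta\delta\le n^{-1/2}$. Put
\[
\Gamma=\min(\kappa,\ 1+2^\tau/n).
\]
There are universal constants $c,C>0$ such that
\begin{align}
\mathcal R(140\tau^3T)&\le CB\left[\frac1{\sqrt n}+\min\left\{\delta,\ \sqrt{\Gamma/T}\right\}\right],\label{eq:upper}\\
\mathcal R(T)&\ge c\left[\frac1{\sqrt n}+\min\left\{\delta,\ \frac{\sqrt{\Gamma/T}}{\log(e+n\Gamma/T)}\right\}\right].\label{eq:lower}
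\end{align}
\end{theorem}

\begin{proof}
See Sections~\ref{sup:upper} and~\ref{sup:lower} of the supplement.
\end{proof}

The condition on $\eta\delta$ is the usual product-rate condition. Suppose that $\delta\sqrt n\to\infty$, so that debiasing is needed. By \eqref{eq:lower}, root-$n$ accuracy requires at least a constant multiple of
\[
n\Gamma=\min(n\kappa,\ n+2^\tau)
\]
calls. By \eqref{eq:upper}, $140\tau^3$ times this number suffices. With unrestricted feedback, the analyst must therefore do work comparable to listing every mediator trajectory. If $n$ and $T$ are then polynomial in $\tau$, the minimax error has order $\delta$, the error of the plug-in estimator.

The lower bound covers methods that learn the weights by classification or Riesz regression, from real or simulated patients. Such methods are valid when the learned weights are accurate enough. The theorem shows that producing such weights can take exponential work even when every conditional distribution that determines them is known.

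\subsection{Overview of estimation}\label{sec:estimator}

Let $\hat v_s(h,x)=\E_{\hat\Q}(Y\mid\tilde H_s=h,\xi_s=x)$. With $j=j(s)$, put
\[
\hat\D_s(X)=\hat w_s(H_j)\left\{\hat v_s(H_j,X_j)-\int\hat v_s(H_j,x)\,\hat p_j(dx\mid H_j)\right\}.
\]
The sum $\hat\D=\sum_s\hat\D_s$ is the efficient influence function at $\hat\P$, and the exact one-step estimator is $\hat\theta_{\rm os}=\theta(\hat\P)+\P_n\hat\D$. We approximate $\theta(\hat\P)$ by $N$ runs of the fitted experiment. We approximate each $\P_n\hat\D_s$ by averaging $N$ independent replicates, constructed as follows.

Each replicate selects an observation $X$ and completes the fitted experiment twice from $\tilde H_s=H_j$. One completion takes $\xi_s=X_j$ and ends in $Y^+$. The other draws $\xi_s$ afresh and ends in $Y^-$. For a donor draw $s$, select $X$ uniformly and return $\hat\K^\star(H_j)(Y^+-Y^-)$.

For a recipient draw, the completions also need a trajectory $\bar J$. Let $a=\hat\K'(H_j)/\hat\g(H_j)$, and let $t$ be the number of mediators in $H_j$. Use the first method below if $\kappa\le1+2^\tau/n$, and the second otherwise.
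\begin{enumerate}[(i)]
\item \emph{Forcing.} Select $X$ uniformly. Obtain $\bar J$ from a donor whose first $t$ mediators are forced to equal $\bar M_t$ and whose later mediators are drawn freely. Let $G$ be the product of the donor's fitted probabilities of the forced values. Return $aG(Y^+-Y^-)$. This is likelihood weighting \citep{fung}.
\item \emph{Matching.} Obtain $\bar J$ from an unforced donor and put $b=\P_n[a\one\{\bar M_t=\bar J_t\}]$. If $b=0$, return zero. Otherwise select $X$ with probability proportional to $a\one\{\bar M_t=\bar J_t\}$, and return $b(Y^+-Y^-)$.
\end{enumerate}
Call the resulting estimator $\tilde\theta$. With $N=\tau T$, we show that
\begin{equation}\label{eq:mc}
\E(\tilde\theta-\hat\theta_{\rm os})^2\le9B^2\Gamma/T.
\end{equation}
If $B$ is fixed and $T/(n\Gamma)\to\infty$, then $\tilde\theta$ is asymptotically normal and efficient whenever $\hat\theta_{\rm os}$ is.

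Strong feedback is harmless if the process forgets its past. This follows from a standard variance argument for particle filters \citep{cerou}.

\begin{proposition}[Short memory]\label{prop:memory}
Suppose Assumption~\ref{ass:bounded} holds. For $t\le u$ and any $\bar m_u$, consider the fitted probability that the donor produces $(m_t,\ldots,m_u)$, given its history just before $M_t$. Suppose this probability always varies by a factor of at most $\rho$ among histories with mediators $\bar m_{t-1}$. Then a version of $\tilde\theta$ using at most $140\tau^3T\lceil\rho\tau\rceil$ calls satisfies \eqref{eq:mc} with $3$ in place of $\Gamma$.
\end{proposition}

\begin{proof}
See Section~\ref{sup:memory} of the supplement.
\end{proof}

\subsection{Estimators that can inspect the mechanisms}

An analyst might hope to escape Theorem~\ref{thm:tradeoff} by exploiting the formulas that define the conditional distributions. We now allow this and count all computation.

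A \emph{design} is a sequence, indexed by $\tau$, of policies and distributions for the variables preceding $Y$. Its covariates are bit strings and its treatments have boundedly many levels. All treatment and mediator probabilities are positive. Boolean circuits of size polynomial in $\tau$ evaluate these probabilities and the policies, and sample each conditional distribution from fair bits. An estimator is \emph{feasible} if it is computed by randomized circuits of polynomial size, which may depend arbitrarily on the design. This includes every polynomial-time algorithm that is given the design's circuits.

The design is known, and the outcome regression $\mu$ is unrestricted. Let $W=w_S(H_{4\tau+1})$ be the final weight. For a working regression $\hat\mu$ with values in $[0,1]$, the doubly robust estimator is
\[
\hat\theta_{\hat\mu}=\E_\Q\{\hat\mu(\tilde H_S)\}+\P_n\{W(Y-\hat\mu)\}.
\]
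It is unbiased for every $\hat\mu$. The choice $\hat\mu=0$ is inverse probability weighting, whose root mean squared error is at most $\sqrt{V/n}$, where $V=\E(W^2Y)$.

A \emph{one-way function} is a sequence of maps $f_k$ on $\{0,1\}^k$, computed by polynomial-size circuits, that is hard to invert in the following sense. Along some infinite set of $k$, every polynomial-size circuit family finds a preimage of $f_k(x)$, for uniform $x$, with probability vanishing faster than any inverse polynomial. The existence of such functions is the basic assumption of computational cryptography.

\begin{theorem}[Equivalence with one-way functions]\label{thm:owf}\leavevmode
\begin{enumerate}[(a)]
\item If one-way functions exist, there is a design with the following property. For every polynomial sample size $n(\tau)$ and every feasible estimator $\hat\theta$, for infinitely many $\tau$,
\[
\sup_{\mu:\,V\le16}\E|\hat\theta-\theta|\ge\frac1{48\tau}.
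\]
\item If one-way functions do not exist, then for every design, polynomial $n(\tau)$ and polynomial-size $\hat\mu$, some feasible estimator satisfies $\sup_\mu\E|\hat\theta-\hat\theta_{\hat\mu}|\le1/n$ for all large $\tau$.
\end{enumerate}
Consequently, feasible estimators with $\E|\hat\theta-\theta|\le\sqrt{V/n}+1/n$ for all $\mu$ and all large $\tau$ exist for every design and polynomial sample size if and only if one-way functions do not exist.
\end{theorem}

\begin{proof}
See Section~\ref{sup:owf} of the supplement.
\end{proof}

In part (a), no polynomial increase in the sample size lowers the bound, although weighting has error at most $4/\sqrt n$. Part (b) shows that the cryptographic assumption cannot be weakened.

\section{An example of undetectable inconsistent mediation}\label{sec:example}

\subsection{Background}

Mediation is called inconsistent when the direct and indirect effects have opposite signs. \citet{gilbert} stress its clinical relevance, since it suggests that a treatment could be improved by blocking one pathway. We now show that it can be large, statistically evident and computationally undetectable. Unlike the design in Theorem~\ref{thm:owf}, the example has bounded weights and an explicit parametric outcome regression.

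For each $k\ge2$, let $q$ be a prime in $[k^2,2k^2]$. Let $\chi$ be the distribution of a centered normal variable with variance $q^2/(2\pi k^2)$, rounded to the nearest integer.

\begin{assumption}[Learning with errors]\label{ass:lwe}
Let $\beta,x_1,x_2,\ldots$ be uniform on $\mathbb Z_q^k$ and let $e_1,e_2,\ldots\sim\chi$, all independent. No polynomial-size circuit family distinguishes polynomially many pairs $(x_i,\ \beta^\top x_i+e_i\bmod q)$ from independent uniform pairs with nonvanishing advantage.
\end{assumption}

\citet{regev} introduced this problem and based its hardness on the worst-case quantum hardness of lattice problems. Our mediator mechanism is adapted from his encryption scheme. Periodic single-index regressions are known to be hard to learn under related assumptions \citep{song}. That alone would not obstruct weighting, which never learns the regression.

\subsection{Variables, mediator and policies}

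Let $r=4k\lceil\log_2q\rceil$. Draw $\Omega\in\mathbb Z_q^{k\times r}$ and $\beta\in\mathbb Z_q^k$ uniformly, draw $e\sim\chi^r$, and put $\nu=\Omega^\top\beta+e\bmod q$. The analyst is given $(\Omega,\nu)$.

To \emph{encode} $x\in\mathbb Z_q^k$, write each coordinate in binary, repeat each bit $2k+1$ times, and flip all copies independently with probability $1/4$. Let $\tau-1$ be the length of the result. Let $\mathrm{dec}(\bar m)\in\mathbb Z_q^k$ be the majority-vote decoding of $\bar m_{\tau-1}$, reduced modulo $q$. We code $M_\tau$ as $\pm1$.

Treatment $A_1$ is a fair coin. The policy $\d'$ sets it to $0$ and $\d^\star$ sets it to $1$. Variables not mentioned below are constant.
\begin{itemize}
\item If $A_1=1$, then $Z_1$ is uniform on $\{0,1\}^r$ and $\bar M_{\tau-1}$ encodes $\Omega Z_1$. The last mediator has conditional mean $\frac12\cos(2\pi\nu^\top Z_1/q)$, and $Y$ is a fair coin.
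\item If $A_1=0$, then $Z_1=0$ and $\bar M_{\tau-1}$ encodes a uniform element of $\mathbb Z_q^k$. The last mediator is a fair sign, and $Y$ has conditional mean
\begin{equation}\label{eq:index}
\tfrac12+\sigma\delta\gamma\,M_\tau\cos\{2\pi\beta^\top\mathrm{dec}(\bar M)/q\}.
\end{equation}
\end{itemize}
Here $\sigma\in\{-1,0,1\}$, $0<\delta\le1/4$ and $\gamma=\E_{x\sim\chi}\cos(2\pi x/q)$. Call the resulting distribution $\P_\sigma$. The mediator probabilities are computable in polynomial time from $(\Omega,\nu)$. In the untreated arm this takes a sum over the $q$ values of one coordinate.

\subsection{Results}

\begin{theorem}[Undetectable inconsistent mediation]\label{thm:lwe}
With probability tending to one over $(\Omega,\beta,e)$ as $k\to\infty$, the following hold.
\begin{enumerate}[(a)]
\item The conditional probabilities of $A_1$, each $M_t$ and $Y$ lie in $[1/4,3/4]$, and all weights are at most $6$. Inverse probability weighting has root mean squared error at most $3/\sqrt n$.
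\item Under $\P_0$ nothing affects $Y$. Under $\P_{\pm1}$, we have $\sigma DE=-\sigma IE\ge\delta/5$.
\end{enumerate}
Under Assumption~\ref{ass:lwe}, however, the acceptance probability of any polynomial-size test based on $(\Omega,\nu)$ and polynomially many observations, averaged over $(\Omega,\beta,e)$, differs by $o(1)$ across the three values of $\sigma$.
\end{theorem}

\begin{proof}
See Section~\ref{sup:lwe} of the supplement.
\end{proof}

With $\delta=1/4$, the indirect effect is at least five percentage points in size, yet no polynomial-time method guesses its sign appreciably better than chance. With $\delta=n^{-0.49}$, the constant $1/2$ estimates the outcome regression uniformly at nearly the parametric rate, and all other mechanisms are known. Root-$n$ estimation in polynomial time is still impossible.

Since $Y$ depends only on $(A_1,\bar M)$ and independent noise, $DE$ and $IE$ here equal the corresponding natural effects. Covariates are also inessential. Regard $Z_1$ as a dose forming part of the treatment, let $\d'$ withhold treatment, and let $\d^\star$ leave it at its natural value. The data are unchanged and the effects are halved, so the barrier persists. With no covariates and a static $\d^\star$, by contrast, $\kappa=1$. Dependence on the natural value of treatment can thus create the barrier by itself.

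\section{Discussion}\label{sec:discussion}

For total effects, bounded weights and product rates give root-$n$ estimation at polynomial cost. Only donor-type terms arise in Section~\ref{sec:estimator}, so \eqref{eq:mc} holds with $\Gamma=1$. For mediational effects the same conditions give root-$n$ estimation in principle, but a further condition is needed to compute it. Weak feedback and short memory each suffice. So does a small number of possible mediator trajectories, which replaces $2^\tau$ in the upper bound. A mediator that records only the onset of a condition has $\tau+1$ trajectories and poses no difficulty.

Our lower bounds are worst-case statements, and we do not suggest that clinical data resemble ciphertexts. They show that any general guarantee for a fast estimator must use assumptions beyond positivity and accurate conditional distributions. The bounds in Theorem~\ref{thm:tradeoff} differ by a factor of order $\tau^3$ in the budget and, below the root-$n$ threshold, by a logarithm in the error. We have not closed these gaps.

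\clearpage
\appendix
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical note}

Empty products equal one. We use the chain rule for $\KL$ and Pinsker's inequality $\TV^2\le\KL/2$. For distributions $P_1,P_2$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le\KL(P_1\|P_2)$ give
\begin{equation}\label{eq:hell}
|(P_1-P_2)f|\le\{2\,\KL(P_1\|P_2)\,(P_1+P_2)f^2\}^{1/2}.
\end{equation}
We write $\U$ for the uniform distribution on mediator trajectories.

\section{Upper bound (Theorem~\ref{thm:tradeoff})}\label{sup:upper}

\subsection{The exact one-step estimator}

\begin{lemma}\label{lem:os}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:fit},
\[
|\theta(\hat\P)-\theta(\P)|\le\sqrt B\,\delta,\qquad
|\theta(\hat\P)+\P\hat\D-\theta(\P)|\le4B\sqrt S\,\eta\delta,\qquad
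\P\hat\D^2\le B^2/2.
\]
\end{lemma}

\begin{proof}
Each $p_j$ is used at most twice in the experiment. The chain rule and $w_s\le B$ therefore give $\KL(\Q\|\hat\Q)\le2B\delta^2$, and Pinsker's inequality gives the first claim. In the same way, the divergence between the distributions of the first $S-1$ draws is at most $2B\eta^2$.

Let $\hat V_s(\xi_1,\ldots,\xi_s)$ be the mean outcome when the remaining draws use the fitted conditionals. Thus $\hat V_0=\theta(\hat\P)$ and $\hat V_S=Y$. With $j=j(s)$, define
\[
f_s=\int\hat V_s(\xi_1,\ldots,\xi_{s-1},x)\,(p_j-\hat p_j)(dx\mid\tilde H_s),
\qquad \bar f_s(h)=\E_{\hat\Q}(f_s\mid\tilde H_s=h).
\]
Telescoping gives $\theta(\P)-\theta(\hat\P)=\sum_s\Q f_s$. The draw $\xi_s$ is independent of earlier draws given $\tilde H_s$, so $\P\hat\D_s=\P(\hat w_s\bar f_s)$. Also $\hat\Q f_s=\hat\P(\hat w_s\bar f_s)$. Hence
\begin{equation}\label{eq:rem}
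\theta(\P)-\theta(\hat\P)-\P\hat\D=\sum_s(\Q-\hat\Q)f_s-\sum_s(\P-\hat\P)(\hat w_s\bar f_s).
\end{equation}

Let $\Delta_j(h)=\TV\{p_j(\cdot\mid h),\hat p_j(\cdot\mid h)\}$ and $x_s^2=(\P+\hat\P)\Delta_{j(s)}^2$. Both $|f_s|$ and $|\bar f_s|$ are bounded by $\Delta_{j(s)}$. Pinsker's inequality and the chain rule give $\sum_sx_s^2\le\delta^2$. No integrand on the right of \eqref{eq:rem} involves $Y$, so \eqref{eq:hell} yields
\[
|(\Q-\hat\Q)f_s|\le2B\eta x_s,\qquad |(\P-\hat\P)(\hat w_s\bar f_s)|\le\sqrt2B\eta x_s.
\]
The second claim follows from $\sum_sx_s\le\sqrt S\,\delta$.

The expression in braces in $\hat\D_s$, evaluated at $(\tilde H_s,\xi_s)$, equals $\E_{\hat\Q}(\hat V_s-\hat V_{s-1}\mid\tilde H_s,\xi_s)$. Thus $\hat\P\hat\D_s^2\le B\,\hat\Q(\hat V_s-\hat V_{s-1})^2$. These bounds sum to at most $B/4$, because $\hat V_s$ is a martingale in $[0,1]$. Under $\hat\P$ the donor terms are mutually orthogonal, and so are the recipient terms. Therefore $\hat\P\hat\D^2\le B/2$, and $d\P/d\hat\P\le B$ gives the last claim.
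\end{proof}

\subsection{Simulation error}

Given the data, a donor replicate has mean $\P_n\hat\D_s$ and absolute value at most $B$.

Fix a recipient draw $s$. Let $\psi(\bar m,X)$ be the mean of $Y^+-Y^-$ when the completions use the observation $X$ and the trajectory $\bar m$. The recipient's history depends on the donor only through $\bar J_t$. By \eqref{eq:weights},
\begin{equation}\label{eq:Ds}
\hat\D_s(X)=a\sum_{\bar m:\,\bar m_t=\bar M_t}\hat\lambda(\bar m)\,\psi(\bar m,X).
\end{equation}
Under forcing, $\E[G\one\{\bar J=\bar m\}\mid X]=\hat\lambda(\bar m)$ for every $\bar m$ extending $\bar M_t$. Under matching, the mean given the data and $\bar J$ is $\P_n[a\one\{\bar M_t=\bar J_t\}\psi(\bar J,X)]$. By \eqref{eq:Ds}, both replicates have conditional mean $\P_n\hat\D_s$.

Prefixes with $\hat\lambda(\bar m_t)=0$ contribute nothing to either replicate. For the other prefixes, Assumption~\ref{ass:bounded} and \eqref{eq:weights} give $\hat\P[a\one\{\bar M_t=\bar m_t\}]=1$, and $a\le B/\hat\lambda(\bar m_t)$ on that event. Consequently,
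\begin{equation}\label{eq:a}
\P[a\one\{\bar M_t=\bar m_t\}]\le B,\qquad \P[a^2\one\{\bar M_t=\bar m_t\}]\le B^2/\hat\lambda(\bar m_t).
\end{equation}

The second moment of a forcing replicate is therefore at most
\[
B^2\sum_{\bar m_t}\hat\F_{\bar m_t}\hat\g^2/\hat\lambda(\bar m_t).
\]
The sum is one plus a $\chi^2$ divergence between two distributions of the history through $M_t$. The first is that of an unforced donor. The second is that of a donor forced to follow an independent draw from $\hat\lambda$. Marginalization cannot increase this divergence, so the sum is at most its value at $t=\tau$, which is $\kappa(\hat\P)$.

By \eqref{eq:a}, the second moment of a matching replicate is at most
\[
\E b^2\le\sum_{\bar m_t}\hat\lambda(\bar m_t)\left\{B^2+\frac{B^2}{n\hat\lambda(\bar m_t)}\right\}\le B^2(1+2^\tau/n).
\]

Every replicate used thus has second moment at most $B^2\Gamma$. The replicates are independent given the data, so $\E(\tilde\theta-\hat\theta_{\rm os})^2\le(S+1)B^2\Gamma/N$. With $N=\tau T$, this proves \eqref{eq:mc}.

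A replicate uses at most $2S$ calls, and evaluating the fitted probabilities along the data uses at most $4\tau n$. The total is at most $2S^2N+SN+4\tau n\le140\tau^3T$. Lemma~\ref{lem:os} and \eqref{eq:mc} give
\[
\E|\tilde\theta-\theta(\P)|\le B/\sqrt n+12B\sqrt\tau\,\eta\delta+3B\sqrt{\Gamma/T}.
\]
The simulated plug-in estimator alone has error at most $\sqrt B\,\delta+n^{-1/2}$. Using whichever has the smaller bound proves \eqref{eq:upper}.\qed

\section{Lower bound (Theorem~\ref{thm:tradeoff})}\label{sup:lower}

\subsection{Construction}

Let $k=2^a$ be the largest power of two not exceeding $\min(\kappa,2^{\tau-1})$. Write a trajectory as $(u,v,\omega)$, where $u$ has $\tau-1-a$ bits, $v$ has $a$ bits and $\omega=\pm1$. We call $u$ a \emph{row} and $c=(u,v)$ a \emph{cell}. Choose independent uniform permutations $\pi_u$ of $\{0,1\}^a$ and independent fair signs $\beta(c)$.

Let $A_1$ be a fair coin, set to $0$ by $\d'$ and to $1$ by $\d^\star$. Fix $0<\epsilon\le\delta/2$ and $\sigma\in\{-1,0,1\}$. Variables not mentioned are constant.
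\begin{itemize}
\item If $A_1=0$, then $Z_1=0$, the trajectory is uniform, and $Y$ has conditional mean $\frac12+\sigma\epsilon\omega\beta(c)$.
\item If $A_1=1$, then $Z_1\in\{0,1\}^a$ and $u$ are independent and uniform. The pair $(v,\omega)$ is obtained from $(\pi_u(Z_1),\beta(u,\pi_u(Z_1)))$ by flipping each coordinate independently with probability $1/(4\tau)$. The outcome is a fair coin.
\end{itemize}
The fitted distribution has $\sigma=0$ and the true one has $\sigma=\pm1$. All mediator probabilities are positive.

We check the assumptions for every $(\pi,\beta)$. The cell is uniform under $\lambda$, so $\lambda\le2\U$ and all weights are at most $4$. Also $d\P/d\hat\P\le2$. The probability $\lambda(\bar m)$ averages $\g$ over the $k$ values of $Z_1$, so $\g\le k\lambda$ for the donor and $\kappa(\hat\P)\le k$. Put $\ell=\log\{(1+2\epsilon)/(1-2\epsilon)\}$, which is at most $5\epsilon$ since $\epsilon\le1/4$. The symmetrized divergence is $\epsilon\ell/2\le\delta^2$, and it is zero for the variables preceding $Y$.

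With probability at least $3/4$ no coordinate is flipped. Hence $\E_\lambda\{\omega\beta(c)\}\ge1/2$, and
\[
\sigma\{\theta(\P)-\tfrac12\}\ge\epsilon/2.
\]
Consider everything the estimator sees, with $(\pi,\beta)$ random. Suppose the $\KL$ divergence between its distributions under $\sigma=1$ and $\sigma=-1$ is at most $1/2$. Then the total variation distance is at most $1/2$, any guess of a uniform $\sigma$ is wrong with probability at least $1/4$, and
\begin{equation}\label{eq:lecam}
\mathcal R(T)\ge\epsilon/8.
\end{equation}

Even with $(\pi,\beta)$ revealed, the divergence is at most $2n\epsilon\ell\le10n\epsilon^2$. Taking $\epsilon=1/(5\sqrt n)$ gives the first term of \eqref{eq:lower}. If $n>2^{\tau-1}$, then $\Gamma<3$ and the second term is at most $\sqrt{3/n}$, so we are done. Assume from now on that $n\le2^{\tau-1}$.

\subsection{The information in a call}

A \emph{probe} at $(u,z)$ reveals the cell $(u,\pi_u(z))$ and its sign. One probe suffices to answer any call or to simulate a treated patient. It is therefore enough to consider an estimator that receives $n$ untreated observations $\mathcal D$ and makes at most $T+n\le2T$ distinct, adaptively chosen probes.

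The marginal distribution of $\mathcal D$ is the same for $\sigma=\pm1$, by the symmetry $\beta\mapsto-\beta$. Given $\mathcal D$, the permutations remain uniform and independent of the signs. The signs remain independent of each other, and $\beta(c)$ has log odds
\[
\sigma\ell\sum_{i:\,c_i=c}\omega_i(2Y_i-1).
\]
Under either value of $\sigma$, a new probe therefore returns a uniform unrevealed cell in the chosen row, with a sign drawn from these odds. The divergence between Bernoulli distributions with log odds $x$ and $-x$ is $x\tanh(x/2)\le x^2/2$. Let $n_c$ and $n_u$ count the observations in a cell and a row. By the chain rule,
\begin{equation}\label{eq:chain}
\KL\le13\epsilon^2\,\E\sum_cn_c^2\,\one\{c\text{ revealed}\}
=13\epsilon^2\,\E\sum_{i=1}^nn_{c_i}\one\{c_i\text{ revealed}\},
\end{equation}
where expectations are taken under $\sigma=1$.

\subsection{Counting revealed observations}

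Let $T_u$ be the number of probes in row $u$. Each of the first $\lfloor k/2\rfloor$ probes in that row reveals a given cell with conditional probability at most $2/k$. By Markov's inequality, $\Pr(T_u>k/2\mid\mathcal D)\le2\E(T_u\mid\mathcal D)/k$. For each cell $c$ in row $u$, it follows that
\begin{equation}\label{eq:reveal}
\Pr(c\text{ revealed}\mid\mathcal D)\le4\E(T_u\mid\mathcal D)/k.
\end{equation}

Put $y=\max(1,nk/2^{\tau-1})$ and $\Lambda=2\log(e+n\Gamma/T)$. Either $k>\kappa/2$ or $k=2^{\tau-1}$. Since $n\le2^{\tau-1}$,
\[
y/k\le\max(2/\kappa,\ 2n/2^\tau)\le3/\Gamma.
\]
Call observation $i$ \emph{crowded} if $n_{c_i}>\Lambda$ or $n_{u_i}>\Lambda y$. A row has at most $\Lambda y$ uncrowded observations. By \eqref{eq:reveal}, the uncrowded observations contribute at most
\[
\Lambda\cdot\Lambda y\cdot4\cdot2T/k\le24\Lambda^2T/\Gamma
\]
to the last expectation in \eqref{eq:chain}.

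The variables $n_{c_i}-1$ and $n_{u_i}-1$ are binomial, with means at most $1$ and $y$. Thus $\E n_{c_i}^2\le5$, and both $\E\exp(n_{c_i})$ and $\E\exp(n_{u_i}/y)$ are at most $e^e$. An observation is therefore crowded with probability at most $31e^{-\Lambda}$. By the Cauchy--Schwarz inequality, the crowded observations contribute at most $13ne^{-\Lambda/2}\le13T/\Gamma$.

Since $\Lambda\ge2$, we obtain $\KL\le364\,\epsilon^2\Lambda^2T/\Gamma$. This is below $1/2$ for
\[
\epsilon=\min\left\{\frac\delta2,\ \frac{\sqrt{\Gamma/T}}{30\Lambda}\right\}.
\]
Now \eqref{eq:lecam} gives the second term of \eqref{eq:lower}. The larger of the two bounds is at least half their sum.\qed

\section{Short memory (Proposition~\ref{prop:memory})}\label{sup:memory}

We modify the forcing replicate for a prefix $\bar m_u$. Simulate $I=\lceil\rho\tau\rceil$ independent donors up to just before $M_1$. At each $t\le u$, weight the donors by their fitted probabilities of $m_t$, and let $G_t$ be the average weight. If $G_t=0$, return zero. If $t<u$, resample $I$ donors independently in proportion to the weights, set $M_t=m_t$, and extend each independently to just before $M_{t+1}$. At $t=u$, resample one donor, set $M_u=m_u$, and run it freely to obtain $\bar J$. Use $G=\prod_{t\le u}G_t$.

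Let $b_t(h)$ be the probability described in the proposition. Let $\zeta_t$ be $\prod_{i<t}G_i$ times the average of $b_t$ over generation $t$. Given generation $t-1$, the new donors are independent and identically distributed. The mean of $b_t$ for each is the previous average of $b_{t-1}$ divided by $G_{t-1}$. Hence $\zeta_t$ is a martingale from $\zeta_0=\hat\lambda(\bar m_u)$ to $\zeta_u=G$. Applying the same identity to the probability of a complete extension $\bar m$ gives $\E[G\one\{\bar J=\bar m\}]=\hat\lambda(\bar m)$. The replicate therefore remains unbiased.

By hypothesis, the conditional second moment of $b_t$ for a new donor is at most $\rho$ times its squared conditional mean. It follows that
\[
\E G^2\le(1+\rho/I)^u\,\hat\lambda(\bar m_u)^2\le3\hat\lambda(\bar m_u)^2.
\]
The replicate has second moment at most $3B^2$ and uses at most $2SI$ calls. The rest of the proof of \eqref{eq:mc} is unchanged.\qed

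\section{One-way functions (Theorem~\ref{thm:owf})}\label{sup:owf}

We use two published results. Their reductions work one input length at a time, so they apply to the definition in Section~\ref{sec:cost}.
\begin{enumerate}[label=(F\arabic*)]
\item \citep{hill} If one-way functions exist, there are polynomial-size maps $G_\tau:\{0,1\}^{\lfloor\tau/2\rfloor}\to\{0,1\}^\tau$ and an infinite set $\mathcal T$ with the following property. Along $\mathcal T$, every polynomial-size circuit family distinguishes the output of $G_\tau$ on a uniform input from $\U$ with advantage vanishing faster than any inverse polynomial. We call such a distribution \emph{pseudorandom}.
\item \citep{iluby} Suppose one-way functions do not exist. For every polynomial-size family $F_\tau$ and polynomial $p$, there are randomized polynomial-size circuits $I_\tau$ such that, for uniform $x$ and large $\tau$, the pairs $(x,F_\tau(x))$ and $(I_\tau(F_\tau(x)),F_\tau(x))$ are within $1/p(\tau)$ in total variation.
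\end{enumerate}

\subsection{A design with a region of moderate weights}

Take $\tau\in\mathcal T$ large. Flip each output bit of $G_\tau$ independently with a probability that is a power of two in $[1/(8\tau),1/(4\tau)]$. The resulting distribution $\lambda_0$ is pseudorandom, because flipping preserves $\U$.

Put $R_t=2^t\lambda_0(\bar m_t)$. Then $R_0=1$ and $R_t\le2R_{t-1}$. When no bit is flipped, $R_\tau\ge\frac34 2^{\tau/2}\ge4$. With $\lambda_0$-probability at least $3/4$, the sequence therefore visits $[4,8]$. Fix $t$ such that $\lambda_0(4\le R_t\le8)\ge3/(4\tau)$.

In the design, $A_1$ and the policies are as in Section~\ref{sup:lower}. Untreated patients have $Z_1=0$ and uniform mediators. For treated patients, $Z_1$ is a uniform input to $G_\tau$. Their first $t$ mediators are the first $t$ noisy bits of $G_\tau(Z_1)$, and the rest are fair coins. Then $\lambda$ is pseudorandom, and $R=d\lambda/d\U$ equals $R_t$. Define
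\[
E_1=\{4\le R\le8\},\qquad E_0=\{R\le2\}.
\]
We have $\U(E_1)\ge3/(32\tau)$.

\subsection{An invisible perturbation}

The next argument adapts the minimax proof of the hard-core lemma \citep{imp}. See also \citet{cdv} for the use of level sets.

\begin{lemma}\label{lem:core}
Fix a polynomial size bound and an inverse polynomial $\alpha$. For all large $\tau\in\mathcal T$, there is $f:\{0,1\}^\tau\to[-1,1]$ such that
\begin{equation}\label{eq:class}
f=0\text{ on }\{R>8\},\qquad \U(Rf)\ge1/(6\tau),
\end{equation}
and $|\U(fD)|\le\alpha$ for every Boolean circuit $D$ within the size bound.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the compact convex set of functions into $[-1,1]$ satisfying \eqref{eq:class}. Consider a partition into polynomially many sets $\Pi_i$, computed by a polynomial-size circuit. We first show that some $f\in\mathcal C$ has $\U$-integral zero on every $\Pi_i$.

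Put $z_i=|\lambda(\Pi_i)-\U(\Pi_i)|$. Any union of the sets has a polynomial-size circuit, so pseudorandomness gives $\sum_iz_i=o(1/\tau)$. The function $R-1$ is at least $3$ on $E_1$, at least $-1$ on $E_0$, and positive elsewhere. Hence
\[
z_i\ge3\U(E_1\cap\Pi_i)-\U(E_0\cap\Pi_i).
\]
It follows that $x_i=\min\{\U(E_1\cap\Pi_i),\U(E_0\cap\Pi_i)\}$ is at least $\U(E_1\cap\Pi_i)-z_i$. Set $f=x_i/\U(E_1\cap\Pi_i)$ on $E_1\cap\Pi_i$, set $f=-x_i/\U(E_0\cap\Pi_i)$ on $E_0\cap\Pi_i$, and set $f=0$ elsewhere. This function integrates to zero on each $\Pi_i$, and
\[
\U(Rf)\ge2\sum_ix_i\ge\frac3{16\tau}-o(1/\tau)\ge\frac1{6\tau}.
\]
In particular, $\mathcal C$ is nonempty.

Suppose the lemma fails for infinitely many $\tau\in\mathcal T$. By the minimax theorem, there is a convex combination $\Phi$ of the functions $\pm D$ such that $\U(f\Phi)>\alpha$ for all $f\in\mathcal C$. By Hoeffding's inequality and a union bound over trajectories, some average $\tilde\Phi$ of $O(\tau/\alpha^2)$ such functions is uniformly within $\alpha/2$ of $\Phi$. Thus $\U(f\tilde\Phi)>\alpha/2$ on $\mathcal C$. But the level sets of $\tilde\Phi$ form a partition of the kind just considered. Some $f\in\mathcal C$ therefore has $\U(f\tilde\Phi)=0$, a contradiction.
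\end{proof}

\subsection{Proof of part (a)}

Fix a feasible estimator. Apply Lemma~\ref{lem:core} with $\alpha=1/(2n)$ and a size bound large enough to run the estimator and compare its output with a constant. Let the untreated outcome regression be either $\mu_1=\max(f,0)$ or $\mu_0=\max(-f,0)$. Let treated outcomes be zero.

The weight is $W=2R\one\{A_1=0\}$. Both regressions therefore have $V=2\U(R^2\mu_i)\le16\,\U R=16$. Their parameters satisfy $\theta_1-\theta_0=\U(Rf)\ge1/(6\tau)$.

Consider the test $\one\{\hat\theta>(\theta_0+\theta_1)/2\}$. Switch the observations from $\mu_0$ to $\mu_1$ one at a time. At each switch, condition on the other observations and the estimator's random bits. If the remaining patient is untreated, the test is a circuit $D(\bar m,y)$ within the size bound. The switch changes the acceptance probability by
\[
\tfrac12\big|\U[f\{D(\cdot,1)-D(\cdot,0)\}]\big|\le\alpha.
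\]
The total change is at most $1/2$. Under one of the two regressions, the test is therefore wrong with probability at least $1/4$. On that event the estimation error is at least $1/(12\tau)$.\qed

\subsection{Proof of part (b)}

We use extrapolation by inversion, as in \citet{ilevin}. Write $\bar J(x)$ for the donor's trajectory as a function of the simulator's random bits $x$. Apply (F2) to the map $(t,x)\mapsto(t,\bar J_{t-1}(x))$, where $t$ is uniform on $\{1,\ldots,2^{\lceil\log_2\tau\rceil}\}$ and trajectories are padded with zeros.

Given $(t,\bar m_{t-1})$, run the inverter to obtain $x'$ and output $J_t(x')$. Let $a_t(\bar m_{t-1})$ be the probability that this output is $1$. Since $t$ is part of the value of the map, (F2) gives
\[
\sum_{t\le\tau}\E_\lambda\big|a_t(\bar J_{t-1})-\lambda(1\mid\bar J_{t-1})\big|\le2\tau/p.
\]
Replace $a_t$ by the average of $p^2$ independent runs. For some fixed choice of their random bits, the sum is at most $3\tau/p$. These averages are the conditional probabilities of a distribution $\tilde\lambda$ that a polynomial-size circuit can evaluate. Coupling one bit at a time gives $\TV(\tilde\lambda,\lambda)\le3\tau/p$.

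Let $\tilde W=\K'\tilde\lambda(\bar M)/\g$. Positivity gives $\P[\K'\one\{\bar M=\bar m\}/\g]=1$ for every $\bar m$. Hence
\[
\P|\tilde W-W|=\sum_{\bar m}|\tilde\lambda(\bar m)-\lambda(\bar m)|\le6\tau/p.
\]
Take $p=12\tau n$ and replace $W$ by $\tilde W$ in $\hat\theta_{\hat\mu}$. Approximate the first term of $\hat\theta_{\hat\mu}$ by $16n^2$ runs of the experiment, and round with total error at most $1/(4n)$. Since $|Y-\hat\mu|\le1$, the expected absolute change is below $1/n$ for every $\mu$.

The final assertion of the theorem follows from (b) with $\hat\mu=0$ and from (a) with $n=\tau^3$.\qed

\section{The parametric example (Theorem~\ref{thm:lwe})}\label{sup:lwe}

\paragraph{Weights.}
The probability bounds follow from the construction. In particular, each encoded bit has a conditional probability that is a mixture of $1/4$ and $3/4$.

For distinct $z,z'\in\{0,1\}^r$, the event $\Omega z=\Omega z'$ has probability $q^{-k}$. For uniform $Z_1$, it follows that
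\[
\E\sum_x\{\Pr(\Omega Z_1=x\mid\Omega)-q^{-k}\}^2\le2^{-r}\le q^{-4k}.
\]
By Markov's inequality, with probability tending to one all these point probabilities lie between $(1-1/k)q^{-k}$ and $(1+1/k)q^{-k}$. Encoding preserves an upper bound on a density ratio, and the last mediator multiplies the ratio by at most $3/2$. Thus $\lambda$ is at most three times the untreated mediator distribution, and the same holds for prefixes. All weights are at most $6$, and $\E W^2\le6\,\E W=6$. This proves (a).

\paragraph{Effects.}
We have $\theta_{\d^\star,\d^\star}=1/2$. We also have $\theta_{\d',\d'}=1/2$, because $M_\tau$ is an independent fair sign in the untreated arm. Hence $DE=-IE$.

By Hoeffding's inequality, decoding fails with probability exponentially small in $k$. Put $\phi=2\pi\beta^\top\Omega Z_1/q$ and $\psi=2\pi e^\top Z_1/q$. Averaging over a uniform $Z_1$ gives
\[
DE=\sigma\delta\gamma\left[\tfrac12\E\{\cos(\phi+\psi)\cos\phi\}+o(1)\right].
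\]
The entries of $e$ are independent and centered, with variance $O(q^2/k^2)$. Thus $\gamma\to1$, and the mean of $\psi^2$ over $(e,Z_1)$ is $O(r/k^2)=o(1)$. With probability tending to one, $\beta\ne0$ and $\Omega Z_1$ is within $1/k$ of uniform in total variation. In that case $\E\cos^2\phi=1/2+o(1)$. The bracket therefore tends to $1/4$ in probability, which proves (b).

\paragraph{Indistinguishability.}
Fix $\sigma$ and take $r+n$ pairs $(x_i,y_i)$ of either kind in Assumption~\ref{ass:lwe}. Use the first $r$ as the columns of $\Omega$ and the entries of $\nu$. Assign treatment by fair coins, and simulate treated patients from $(\Omega,\nu)$. For each untreated patient, take a fresh pair $(x,y)$. Encode $x$, draw a fair sign $M_\tau$, and draw $Y$ with mean
\[
\tfrac12+\sigma\delta M_\tau\cos(2\pi y/q).
\]
A polynomial-size circuit does this with exponentially small sampling error.

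If $y$ equals $\beta^\top x$ plus noise from $\chi$, the symmetry of $\chi$ gives
\[
\E\{\cos(2\pi y/q)\mid x,\beta\}=\gamma\cos(2\pi\beta^\top x/q).
\]
Apart from decoding failures, whose total probability is $o(1)$, the simulated data then follow \eqref{eq:index}. If instead the pairs are uniform, the cosine has conditional mean zero given $x$. The distribution of $(\Omega,\nu)$ and the simulated data then does not depend on $\sigma$. By Assumption~\ref{ass:lwe}, the acceptance probability of the test under each $\sigma$ is within $o(1)$ of its acceptance probability under this common distribution.\qed

\end{document}
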